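\documentclass[a4paper,10pt]{article}

\usepackage{amssymb,amsmath}

\newenvironment{dwd}[1][Proof]{\par\noindent{\bf #1.}}{\par\rightline{$\blacksquare$}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lema}{Lemma}
\newtheorem{defi}{Definition}

\newcommand{\sbr}[1]{\left[#1\right]}
\newcommand{\rbr}[1]{\left(#1\right)}
\newcommand{\tbr}[1]{\left\langle#1\right\rangle}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\def\ccA{{\cal A}}
\def\ccF{{\cal F}}
\def\ccG{{\cal G}}
\def\ccH{{\cal H}}
\def\ccK{{\cal K}}
\def\ccP{{\cal P}}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\KL{\mathrm{KL}}
\def\tr{\mathrm{tr}\,}
\def\ls{\leqslant}
\def\gs{\geqslant}
\def\1{\mathbf{1}}

\begin{document}

\title{\bf The law of the Gram-Schmidt walk and consequences for the number of balanced signings}
\author{Claude}
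\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M$ be a $d\times n$ matrix with columns of Euclidean norm at most $r\ls 1$. We study the law of the signs produced by the Gram-Schmidt walk when it is run on $M$ stacked on the identity matrix. We prove that its relative entropy with respect to the Gibbs measure proportional to $\exp(-\norm{Mx}_2^2/2)$ is $O(r^4d)$ for every $n$, and that this order is optimal. A modified walk, combined with the solution of the Koml\'os conjecture, shows that the proportion of signings of discrepancy at most $20$ is $\det(I+MM^T)^{-1/2}$ up to a factor $e^{O(d)}$. We also show that a random signed sum of $n\gs d$ vectors from the Euclidean unit ball of $\R^d$ has length at most $\sqrt d$ with probability at least $(cd/n)^{d/2}$. Up to the value of the universal constant $c$, this is the optimal form of a theorem of Beck.
\end{abstract}

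\section{History}

This paper is about the amount of randomness that survives when a family of vectors is balanced. Let $M$ be a $d\times n$ matrix with columns $v_1,\ldots,v_n$, where $\norm{v_i}_2\ls 1$, and let $U$ be the uniform probability measure on $\{-1,1\}^n$. One can ask whether $Mx$ is small for some signing $x$, and also for how many. For the Euclidean norm the basic result goes back to 1983 and is due to Beck \cite{Beck}.

\begin{theo}\label{theoB}
For every $d$ there is $c_d>0$ such that $U\rbr{\norm{Mx}_2\ls\sqrt d}\gs c_d\,n^{-d/2}$ for all $M$ as above.
\end{theo}

The radius and the power of $n$ are optimal. The subject is now called the reverse Littlewood-Offord problem, see \cite{He,Hollom}, and the second of these papers discusses the open problem of the best constants $c_d$.

For the maximum norm, Koml\'os conjectured that some signing always has bounded discrepancy. Banaszczyk \cite{Ban} obtained the bound $O(\sqrt{1+\log d})$ in 1998. In 2026 the conjecture was proved by Guo, Fang and Lu \cite{GFL}.

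\begin{theo}\label{theoK}
For every $M$ as above there is $x\in\{-1,1\}^n$ with $\norm{Mx}_\infty<3\sqrt{2\pi}$.
\end{theo}

Counting versions soon followed. Akbas and Sra \cite{AS} showed that the proportion of signings of constant discrepancy is at least $\exp(-C\,\tr MM^T)$. Ercan \cite{Ercan} obtained the proportion $\max\{\exp(-0.98\,\tr MM^T),\,0.61^n\}$ at discrepancy $6.84$. For unit vectors these bounds are exponentially small in $n$, even when $d$ is fixed.

A natural source of random balanced signings is the Gram-Schmidt walk (GSW) of Bansal, Dadush, Garg and Lovett \cite{BDGL}. Let $\bar X$ be its output for the matrix
\[
\bar M=2^{-1/2}\rbr{M^T,\mathrm{Id}_n}^T.
\]
Harshaw, S\"avje, Spielman and Zhang \cite{HSSZ} proposed such vectors as experimental designs and proved sharp covariance and subgaussian bounds. Chatterjee, Dey and Goswami \cite{CDG} proved a central limit theorem for linear statistics of these designs. Bednorz and Godlewski \cite{BG} refined the subgaussian analysis by means of a random variance proxy. In their treatment of the smoothed Koml\'os problem of \cite{BJMSS} they truncate the law of $\bar X$ and multiply it by an exponential of $\norm{Mx}_2^2$.

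This last construction suggests our question. Is the law of $\bar X$ itself, to begin with, close to an exponential of $\norm{Mx}_2^2$? Subgaussian bounds and limit theorems for linear statistics do not decide this. The closest result we know concerns lattices: Klein's randomized nearest plane algorithm \cite{Klein} approximately samples a sufficiently wide discrete Gaussian measure \cite{GPV}. In that algorithm, however, every step draws from a discrete Gaussian law, whereas GSW only makes mean zero jumps to the boundary of the cube.

\section{Main results}

Throughout, $c$ and $C$ are positive universal constants whose values may change from line to line. We do not optimize them. Put
\[
S=MM^T,\qquad r=\max_i\norm{v_i}_2,\qquad D=\tr S(I+S)^{-1}\ls\mathrm{rank}\,M\ls d.
\]
Let $\nu_M$ be the law of $\bar X$, and define the Gibbs measure on $\{-1,1\}^n$ by
\[
\mu_M(x)=W^{-1}2^{-n}e^{-\norm{Mx}_2^2/2},\qquad W=2^{-n}\sum_{x}e^{-\norm{Mx}_2^2/2}.
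\]
We write $\KL(\nu|\mu)=\sum_x\nu(x)\log(\nu(x)/\mu(x))$ for the relative entropy.

\begin{theo}\label{theo1}
If $r\ls1$, then
\[
\KL(\nu_M|\mu_M)\ls Cr^4D.
\]
Conversely, for every $d$ and every integer $L\gs C$ there is a $d\times dL$ matrix with $r=L^{-1/2}$ and $D=d/2$ such that
\[
\KL(\nu_M|\mu_M)\gs cr^4D,\qquad d_{TV}(\nu_M,\mu_M)\gs 1-e^{-cr^4D}.
\]
\end{theo}

There is no restriction on $n$, on the operator norm of $M$, or on the order of the columns. By Pinsker's inequality the two measures merge in total variation when $r=o(d^{-1/4})$, and the exponent $1/4$ cannot be lowered. We shall also see that no law on signs with a smaller mean of $\norm{Mx}_2^2$ has entropy exceeding that of $\nu_M$ by more than $Cr^4D$.

Large entropy forces a large support, so the method can be used for counting.

\begin{theo}\label{theo2}
If $r\ls1$, then
\[
e^{-CD}\det(I+S)^{-1/2}\ls U\rbr{\norm{Mx}_\infty\ls20}\ls e^{Cd}\det(I+S)^{-1/2}.
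\]
Moreover, $U\rbr{\norm{Mx}_\infty\ls C}\gs\det(I+S)^{-1/2}$.
\end{theo}

Thus, at the price of a larger universal radius, the exponent $\tr S$ in \cite{AS,Ercan} is replaced by
\[
\log\det(I+S)\ls\min\{\tr S,\;d\log(1+n/d)\},
\]
and the new bound is correct for each individual matrix up to $e^{O(d)}$. The lower bounds in Theorem \ref{theo2} use Theorem \ref{theoK} as a black box. None of our other results depends on it.

There is also a statement which involves no norm at all.

\begin{defi}
A set $\ccH\subset\{-1,1\}^n$ is a rounding set for $A\subset\R^n$ if for every $y\in A\cap[-1,1]^n$ there is $x\in\ccH$ such that $x(i)=y(i)$ whenever $\abs{y(i)}=1$. Equivalently, $\ccH$ contains a vertex of every face of the cube that meets $A$.
\end{defi}

For $B\subset[n]$ let $M_B$ be the matrix with columns $v_i$, $i\in B$, and let $S_B=M_BM_B^T$.

\begin{theo}\label{theo3}
Let $M$ be any real $d\times n$ matrix of rank $d$, and put
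\[
\omega(M)=\frac{\max_{\abs B=d}\abs{\det M_B}}{\sqrt{\det MM^T}}.
\]
The least value of $U(\ccH)$ over all rounding sets $\ccH$ for $\ker M$ lies between $c^d\omega(M)$ and $C^d\omega(M)$.
\end{theo}

The lower bound is a discrete counterpart of Vaaler's cube slicing theorem \cite{Vaaler}, by which the image under $M$ of the uniform measure on $[-1,1]^n$ has density at least $2^{-d}\det(MM^T)^{-1/2}$ at zero. It turns any rounding theorem for $d$ vectors into a counting theorem for $n$ vectors.

\begin{theo}\label{theo4}
Let $n\gs d$, $v_1,\ldots,v_n\in\R^d$ and $0\in\ccK\subset\R^d$. Suppose that for every linearly independent subfamily $(v_i)_{i\in B}$ and every $y\in[-1,1]^B$ there is $x\in\{-1,1\}^B$ with $M_B(x-y)\in\ccK$. Then $U(Mx\in\ccK)\gs(cd/n)^{d/2}$. In particular, if $\norm{v_i}_2\ls1$ for all $i$, then
\[
U\rbr{\norm{Mx}_2\ls\sqrt d}\gs\rbr{\frac{cd}{n}}^{d/2}.
\]
For all $n\gs d$ there are unit vectors for which this probability is at most $(Cd/n)^{d/2}$.
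\end{theo}

Hence, in the range $n\gs d$, the best constant in Theorem \ref{theoB} is $c_d=d^{d/2}e^{O(d)}$.

\section{GSW algorithm with weights}

We assume $r\ls1$ until the last section. We need the original algorithm and one modification of it, so we describe a class of walks containing both.

The state at time $t$ consists of a point $X_t\in[-1,1]^n$, a set $\ccA_t\subset[n]$ of active indices and a positive diagonal $d\times d$ matrix $\Lambda_t$. We work on a finite probability space, and $\ccF_t$ is generated by the states up to time $t$.
\begin{itemize}
\item Start from $X_1=0$, $\ccA_1=[n]$, $\Lambda_1=I$.
\item While $\ccA_t\neq\emptyset$:
\begin{enumerate}
\item Take the pivot $p_t=\max\ccA_t$ and put
\[
B_t=\ccA_t\setminus\{p_t\},\qquad K_t=\rbr{\Lambda_t^{-1}+S_{B_t}}^{-1},\qquad \alpha_t=\tbr{K_tv_{p_t},v_{p_t}}.
\]
\item Let $u_t(p_t)=1$, let $u_t(i)=-\tbr{K_tv_{p_t},v_i}$ for $i\in B_t$, and let $u_t(i)=0$ for $i\notin\ccA_t$.
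\item Move to $X_{t+1}=X_t+\delta_tu_t\in[-1,1]^n$, where $\E(\delta_t|\ccF_t)=0$, and $\delta_t=0$ if $\alpha_t>1$.
\item Choose $\ccA_{t+1}\subsetneq\ccA_t$ and $\Lambda_{t+1}\succeq\Lambda_t$.
\end{enumerate}
\item Return $Y=X_{T+1}$, where $T\ls n$ is the last step.
\end{itemize}
For $t>T$ we put $\delta_t=0$. From $Mu_t=v_{p_t}-S_{B_t}K_tv_{p_t}$ we get
\begin{equation}\label{eq:dir}
Mu_t=\Lambda_t^{-1}K_tv_{p_t},\qquad \sum_{i\in B_t}u_t(i)^2+\tbr{\Lambda_tMu_t,Mu_t}=\alpha_t.
\end{equation}
If $\Lambda_t=I$, then $\alpha_t\ls r^2\ls 1$ and $u_t(i)+\tbr{Mu_t,v_i}=0$ for $i\in B_t$. These equations say that $u_t$ minimizes $\norm{\bar Mu}_2$ among vectors supported on $\ccA_t$ with $u(p_t)=1$. So GSW for $\bar M$, in the form used in \cite{BG}, is the following special case: $\Lambda_t=I$, the step $\delta_t$ is an endpoint of the interval $\{\delta:X_t+\delta u_t\in[-1,1]^n\}$ chosen with mean zero, and $\ccA_{t+1}=\{i:\abs{X_{t+1}(i)}<1\}$.
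\smallskip

\noindent
We return to the general walk. Put $B_0=[n]$, $\Lambda_0=I$, $K_0=(I+S)^{-1}$ and $B_{T+1}=\emptyset$. The sets $B_t$ decrease and the matrices $K_t$ increase. Let $\ccP$ be the set of all pivots, and define
\[
\tau_i=\min\{t:i\notin B_t\},\qquad z_i=X_{\tau_i}(i),\qquad z_i^*=\max_{t\ls\tau_i}\abs{X_t(i)},\qquad \ell_i=\tbr{K_{\tau_i-1}v_i,v_i}.
\]
At time $\tau_i$ the index $i$ has either just become the pivot or has become inactive without ever being one. Orthogonality of martingale increments gives
\begin{equation}\label{eq:second}
\E\sum_iz_i^2=\E\sum_t\delta_t^2\sum_{i\in B_t}u_t(i)^2.
\end{equation}
The number $z_i$ is the bias of the $i$-th output coordinate when its turn comes. To see this, let $\theta_i=\min\{t:\ccA_t\subset[i]\}$ and $\ccG_i=\ccF_{\theta_i}$, so that $\ccG_n\subset\ldots\subset\ccG_0$. If $i\in\ccP$, then $\theta_i=\tau_i$. Otherwise $\theta_i\gs\tau_i$, and the coordinate does not move after $\tau_i$. Therefore
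\begin{equation}\label{eq:bias}
Y(i)\ \mbox{is $\ccG_{i-1}$-measurable},\qquad \E(Y(i)|\ccG_i)=X_{\theta_i}(i)=z_i.
\end{equation}

We shall often use the identities, valid for positive definite $K$,
\begin{equation}\label{eq:SM}
K-(K^{-1}+vv^T)^{-1}=\frac{Kvv^TK}{1+\tbr{Kv,v}},\qquad \frac{\det(K^{-1}+vv^T)}{\det K^{-1}}=1+\tbr{Kv,v}.
\end{equation}
The first lemma is a standard telescoping consequence of them.

\begin{lema}\label{lem1}
List $[n]$ in any order. Let $R_i$ be the set of indices listed after $i$, and let $a_i=\tbr{(I+S_{R_i})^{-1}v_i,v_i}$. Then $0\ls a_i\ls r^2$ and
\[
\sum_i\log(1+a_i)=\log\det(I+S),\qquad \sum_ia_i^2\ls2r^2D.
\]
\end{lema}
\begin{dwd}
Apply \eqref{eq:SM} with $K=(I+S_{R_i})^{-1}$ and $v=v_i$. The determinants telescope. Furthermore,
\[
a_i^2\ls r^2\norm{Kv_i}_2^2\ls2r^2\sbr{\tr(I+S_{R_i})^{-1}-\tr(I+S_{R_i\cup\{i\}})^{-1}},
\]
and the brackets add up to $d-\tr K_0=D$.
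\end{dwd}

For a walk, $R_i$ and $a_i$ will refer to the following random order, which is essentially the one of \cite{HSSZ,BG}. We list the indices by increasing $\tau_i$. A group with the same $\tau_i$ contains at most one pivot, and we list that pivot last in its group. Then
\begin{equation}\label{eq:order}
R_i\cup\{i\}\subset B_{\tau_i-1}\quad\mbox{for all }i,\qquad R_p=B_{\tau_p}\quad\mbox{for }p\in\ccP.
\end{equation}

A subgaussian bound with a fixed constant would only give $\E z_i^4\ls C$, which is of no use after summing over $i$. As in \cite{BG}, we keep the variance proxy random. The proof splits the motion of each pivot in the manner of \cite{BDGL,HSSZ} and then applies Garsia's argument \cite{Garsia}.

\begin{lema}\label{lem2}
Let $w\in\R^d$ and let $1\ls\tau\ls T+1$ be a stopping time. Put
\[
h_t=\1_{t<\tau}\tbr{K_tv_{p_t},w},\qquad \ell=\tbr{(K_{\tau-1}-K_0)w,w}.
\]
Then for every $t$
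\begin{equation}\label{eq:qv}
\E\Big(\sum_{s\gs t}\delta_s^2h_s^2\;\Big|\;\ccF_t\Big)\ls2\E(\ell|\ccF_t).
\end{equation}
Moreover, $\E\max_t\big|\sum_{s\ls t}\delta_sh_s\big|^{2k}\ls C\E\ell^k$ for $k=2,3$.
\end{lema}
\begin{dwd}
The variables $\gamma_j=\1_{j<\tau}\tbr{(K_j-K_{j-1})w,w}$, $j\gs1$, are nonnegative and $\ccF_j$-measurable, and their sum is $\ell$. Let $s<\tau$ and $p=p_s$. Since $B_s\cup\{p\}\subset B_{\tau_p-1}$ and the weights increase, we have $K_{\tau_p-1}\preceq(K_s^{-1}+v_pv_p^T)^{-1}$. By \eqref{eq:SM},
\[
h_s^2\ls(1+\alpha_s)\sum_{j=\tau_p}^s\gamma_j.
\]
Recall that $\delta_s=0$ unless $\alpha_s\ls1$. Hence
\[
\sum_{s\gs t}\delta_s^2h_s^2\ls2\sum_j\gamma_j\sum_{s\gs\max(t,j):\;p_s=p_j}\delta_s^2.
\]
The terms of the inner sum are squared increments of the martingale $X_s(p_j)$, $s\gs\max(t,j)$, which lies in $[-1,1]$. So the inner sum has conditional expectation at most $1$ given $\ccF_{\max(t,j)}$. This proves \eqref{eq:qv}.

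Let $Q_t=\sum_{s\ls t}\delta_s^2h_s^2$, which is $\ccF_{t+1}$-measurable, and let $Q=Q_n$. Since $\abs{\delta_t}\ls2$, we have $\delta_t^2h_t^2\ls8\ell$. Together with \eqref{eq:qv} this gives $\E(Q-Q_{t-1}|\ccF_{t+1})\ls10\E(\ell|\ccF_{t+1})$. Now
\[
Q^k=k\int_0^Q(Q-s)\,d(s^{k-1})\ls k\sum_t(Q-Q_{t-1})\rbr{Q_t^{k-1}-Q_{t-1}^{k-1}}.
\]
Thus $\E Q^k\ls10k\,\E\ell Q^{k-1}$, and H\"older's inequality yields $\E Q^k\ls(10k)^k\E\ell^k$. By Burkholder's inequality \cite{Burk}, the $2k$-th moment of the maximum of the martingale is at most $C\E Q^k$.
\end{dwd}

Taking $w=v_i$ and $\tau=\tau_i$, we obtain
\begin{equation}\label{eq:mom}
\E(z_i^*)^4\ls C\E\ell_i^2,\qquad \E(z_i^*)^6\ls C\E\ell_i^3.
\end{equation}

\section{Analysis of the entropy}

By the definition of $\mu_M$, every law $\nu$ on signs satisfies
\begin{equation}\label{eq:gibbs}
\KL(\nu|\mu_M)=\KL(\nu|U)+\frac12\E_\nu\norm{Mx}_2^2+\log W.
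\end{equation}
We compare both the first two terms and the last one with the quantity
\[
F=\frac12\log\det(I+S)+\frac14\sum_i\lambda_i^2,\qquad\mbox{where}\quad\lambda_i=\tbr{K_0v_i,v_i}.
\]

\begin{prop}\label{pro1}
If $r\ls1$, then $\KL(\nu_M|U)+\frac12\E\norm{M\bar X}_2^2\ls F+Cr^4D$.
\end{prop}
\begin{dwd}
Here the walk is the original GSW. By \eqref{eq:order}, $\ell_i\ls a_i\ls r^2$. Let $N=n-\abs\ccP$. Every index outside $\ccP$ has $\abs{z_i}=1$, so \eqref{eq:mom} and Lemma \ref{lem1} give
\begin{equation}\label{eq:N}
\E N\ls\E\sum_i(z_i^*)^4\ls Cr^2D,\qquad \E\sum_iz_i^6\ls Cr^4D.
\end{equation}
Call a step $t\ls T$ \emph{plain} if $B_{t-1}\setminus B_t=\{p_t\}$. For every $1\ls t\ls T$ the set $B_{t-1}\setminus B_t$ is nonempty and contains no pivot other than $p_t$. Hence at most $N$ steps are not plain, and all but at most $2N$ indices are pivots of plain steps. In a plain step with pivot $p$ we have
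\[
X_t(p)=z_p,\qquad \alpha_t=a_p,\qquad \ell_p=\frac{a_p}{1+a_p}.
\]

A sign with mean $z$ has entropy $\log2-\kappa(z)$, where
\[
\kappa(z)=\sum_{k\gs1}\frac{z^{2k}}{2k(2k-1)}\ls\frac{z^2}2+\frac{z^4}{12}+z^6.
\]
We apply the chain rule for entropy in the order $n,\ldots,1$. Conditioning on $\ccG_i$ instead of $(\bar X(j))_{j>i}$ can only lower the entropy, so \eqref{eq:bias} gives $\KL(\nu_M|U)\ls\E\sum_i\kappa(z_i)$. Next, by \eqref{eq:dir}, \eqref{eq:second} and the bound $\E(\delta_t^2|\ccF_t)\ls1-X_t(p_t)^2$,
\[
\E\sum_iz_i^2+\E\norm{M\bar X}_2^2=\E\sum_t\delta_t^2\alpha_t\ls\E\sum_i(1-z_i^2)a_i+r^2\E N.
\]
Using $a\ls\log(1+a)+a^2/2$, Lemma \ref{lem1} and \eqref{eq:N}, we arrive at
\[
\KL(\nu_M|U)+\frac12\E\norm{M\bar X}_2^2\ls\frac12\log\det(I+S)+\E\sum_i\Phi(z_i,a_i)+Cr^4D,
\]
where
\[
\Phi(x,\ell)=\frac{x^4}{12}-\frac{x^2\ell}2+\frac{\ell^2}4.
\]
We have $\Phi(z_i,a_i)-\Phi(z_i,\ell_i)\ls(a_i^2-\ell_i^2)/4$. This is at most $a_i^3$ for pivots of plain steps and at most $r^4$ for the other indices, so the expected sum is at most $Cr^4D$. Since $\Phi(0,\lambda_i)=\lambda_i^2/4$, it remains to prove that
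\begin{equation}\label{eq:herm}
\E\sum_i\sbr{\Phi(z_i,\ell_i)-\Phi(0,\lambda_i)}\ls Cr^4D.
\end{equation}

The function $\Phi$ is a multiple of the fourth space-time Hermite polynomial. We show that it is nearly a martingale along $X_t(i)$ when time is measured by $\ell_t(i)=\tbr{K_tv_i,v_i}$. The sum in \eqref{eq:herm} equals $\sum_{t=1}^T\Gamma_t$, where
\[
\Gamma_t=\sum_{i\in B_t}\sbr{\Phi(X_{t+1}(i),\ell_t(i))-\Phi(X_t(i),\ell_{t-1}(i))}.
\]
For given $t$ and $i\in B_t$ write
\[
x=X_t(i),\quad u=u_t(i),\quad \ell=\ell_t(i),\quad \gamma=\ell_t(i)-\ell_{t-1}(i),\quad m_k=\E(\delta_t^k|\ccF_t).
\]
Expanding the polynomial and dropping the term $-\gamma^2/4$, we get
\begin{equation}\label{eq:drift}
\E(\Gamma_t|\ccF_t)\ls\sum_{i\in B_t}\sbr{\frac12(x^2-\ell)(m_2u^2-\gamma)+\frac13m_3xu^3+\frac1{12}m_4u^4}.
\end{equation}
Here $m_2,\abs{m_3},m_4\ls4$ and $\ell\ls a_i$. Also $u^2\ls\alpha_t\ell$ by the Cauchy-Schwarz inequality, and $\sum_{i\in B_t}u^2\ls r^2$ by \eqref{eq:dir}. Finally $\sum_{i\in B_t}\ell_t(i)=d-\tr K_t$ does not increase with $t$, and so
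\[
\sum_{i\in B_t}\gamma\ls\sum_{j\in B_{t-1}\setminus B_t}\ell_{t-1}(j)\ls r^2\abs{B_{t-1}\setminus B_t}.
\]
Consequently the steps which are not plain contribute at most $Cr^2\E N$ to \eqref{eq:herm}.

Consider now a plain step with pivot $p$. By \eqref{eq:SM}, $\gamma=u^2/(1+a_p)$. Let $\xi=X_{t+1}(p)=z_p+\delta_t$ and $\beta_t=\P(\abs\xi<1|\ccF_t)$. If $\abs\xi<1$, then step $t+1$ takes place and is not plain. Thus the sum of $\beta_t$ over plain steps has expectation at most $\E N$. Conditionally on $\ccF_t$, the variable $\xi$ has mean $z_p$, and its second and third moments are within $\beta_t$ of $1$ and $z_p$ respectively. Hence
\[
\abs{m_2u^2-\gamma}\ls(z_p^2+\beta_t+a_p)u^2,\qquad \abs{m_3}\ls6\abs{z_p}+\beta_t.
\]
Since $\abs{z_pxu}\ls z_p^4+x^4+u^2$ and $u^2\ls a_p^2+a_i^2$, the $i$-th term in \eqref{eq:drift} is at most
\[
Cu_t(i)^2\rbr{z_p^4+a_p^2+\beta_t}+Cu_t(i)^2\rbr{(z_i^*)^4+a_i^2}.
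\]
We sum the first part over $i$, using $\sum_{i\in B_t}u_t(i)^2\ls r^2$. We sum the second part over plain steps $t<\tau_i$. For these $u_t(i)^2\ls2(\ell_t(i)-\ell_{t-1}(i))$, so that $\sum_tu_t(i)^2\ls2r^2$. Altogether, the left side of \eqref{eq:herm} is at most
\[
Cr^2\,\E\Big[N+\sum_i\rbr{(z_i^*)^4+a_i^2}\Big]\ls Cr^4D.
\]
\end{dwd}

\section{Bound for the normalizing constant}

\begin{prop}\label{pro2}
If $r\ls1$, then $\log W\ls-F+Cr^4D$.
\end{prop}
\begin{dwd}
We may discard zero columns. For a standard Gaussian vector $G$ in $\R^d$ we have
\[
W=\E\prod_{i=1}^n\cos\tbr{G,v_i},\qquad\mbox{and}\qquad 0\ls\cos s\ls e^{-s^2/2-s^4/12}\quad\mbox{for }\abs s\ls\pi/2.
\]
We split $\R^d$ according to the multiples of $\pi$ nearest to the numbers $\tbr{g,v_i}$. For $0\ls j\ls n$ and $k\in\Z^j$ let
\[
\Omega_k=\{g:\abs{\tbr{g,v_i}-\pi k_i}\ls\pi/2\ \mbox{for }i\ls j\},\qquad
E_k(g)=\frac12\norm g_2^2+\frac12\sum_{i\ls j}\rbr{\tbr{g,v_i}-\pi k_i}^2.
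\]
Let $E_k^*$ be the minimum of $E_k$ on $\Omega_k$, attained at $g_k$, with $E_k^*=\infty$ if $\Omega_k$ is empty. As $\Omega_k$ is convex,
\begin{equation}\label{eq:conv}
E_k(g)\gs E_k^*+\frac12\tbr{(I+S_{[j]})(g-g_k),g-g_k}\qquad\mbox{for }g\in\Omega_k.
\end{equation}
Put $\Theta_j=\sum_{k\in\Z^j}e^{-E_k^*}$, $f(y)=\frac1{12}\sum_iy(i)^4$ and $\xi=M^TK_0^{1/2}G$. On each cell with $j=n$ we apply \eqref{eq:conv} and then extend the integral to $\R^d$. This gives
\begin{equation}\label{eq:cells}
W\ls\sum_{k\in\Z^n}\int_{\Omega_k}e^{-E_k(g)-f(M^Tg-\pi k)}\frac{dg}{(2\pi)^{d/2}}\ls\frac{\Theta_n}{\sqrt{\det(I+S)}}\;\sup_{y\in\R^n}\E e^{-f(\xi+y)}.
\end{equation}

The function under the supremum is even. It is also log-concave, being a marginal of a log-concave function \cite{Prekopa}. So the supremum is attained at $y=0$. To estimate it we use a known transportation argument, cf.\ \cite{BobG}. Write $f(\xi)=\phi(G)$, where $\phi$ is convex. Let $G'$ have density proportional to $e^{-\phi}$ with respect to the law of $G$, and let $H$ be the corresponding relative entropy. By Talagrand's inequality \cite{Tal}, $G$ and $G'$ can be coupled so that $\E\norm{G'-G}_2^2\ls2H$. Then
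\begin{align*}
\log\E e^{-\phi(G)}=-\E\phi(G')-H&\ls-\E\phi(G)-\E\tbr{\nabla\phi(G),G'-G}-\frac12\E\norm{G'-G}_2^2\\
&\ls-\E\phi(G)+\frac12\E\norm{\nabla\phi(G)}_2^2.
\end{align*}
The coordinate $\xi(i)$ has variance $\lambda_i$, and $M^TK_0^{1/2}$ is a contraction, so $\norm{\nabla\phi(G)}_2^2\ls\frac19\sum_i\xi(i)^6$. Since $\lambda_i\ls r^2$ and $\sum_i\lambda_i=D$,
\begin{equation}\label{eq:quart}
\log\E e^{-f(\xi)}\ls-\frac14\sum_i\lambda_i^2+\frac56\sum_i\lambda_i^3\ls-\frac14\sum_i\lambda_i^2+r^4D.
\end{equation}

We bound $\Theta_n$ by adding one vector at a time. Let $b=b_j=\tbr{(I+S_{[j-1]})^{-1}v_j,v_j}\in(0,1]$. Take $k\in\Z^{j-1}$ with $\Omega_k\neq\emptyset$, and $l\in\Z$. By \eqref{eq:conv} and the Cauchy-Schwarz inequality,
\[
E^*_{(k,l)}\gs E^*_k+\psi\rbr{\tbr{g_k,v_j}-\pi l},\qquad \psi(y)=\min_{\abs s\ls\pi/2}\sbr{\frac{s^2}2+\frac{(y-s)^2}{2b}}.
\]
We claim that $\sum_{l}e^{-\psi(y-\pi l)}\ls1+Cb^3$ for all real $y$. Note that
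\[
\psi(y)\gs\frac{y^2}{2(1+b)},\qquad \psi(y)\gs\frac{(\abs y-\pi/2)_+^2}{2b}.
\]
By the first bound the sum is at most a constant, which settles the case $b>1/4$. Let $b\ls1/4$. By the second bound, the terms with $\abs{y-\pi l}\gs1.8$ add up to at most $Ce^{-c/b}\ls Cb^3$. At most two terms remain. A single one is at most $1$. If there are two, then both have $\abs{y-\pi l}>\pi-1.8>1.34$, and each is at most $\exp(-1.34^2/2.5)<1/2$. This proves the claim.

Thus $\Theta_j\ls(1+Cb_j^3)\Theta_{j-1}$ and $\Theta_0=1$. Lemma \ref{lem1} for the order $n,\ldots,1$ gives $\log\Theta_n\ls Cr^4D$. It remains to insert this and \eqref{eq:quart} into \eqref{eq:cells}.
\end{dwd}

By Markov's inequality we obtain, for $r\ls1$ and $s>0$,
\begin{equation}\label{eq:upper}
U\rbr{\norm{Mx}_2\ls s\sqrt d}\ls e^{s^2d/2}W\ls e^{s^2d/2+Cd}\det(I+S)^{-1/2}.
\end{equation}

\section{Comparison with the Gibbs measure}

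\begin{dwd}[Proof of Theorem \ref{theo1}]
The upper bound follows from \eqref{eq:gibbs} and Propositions \ref{pro1} and \ref{pro2}.

For the lower bound, take first $d=1$, $n=L$ and $v_i=L^{-1/2}$. Suppose that the active set is $[k]$, that the frozen signs have sum $y$, and that all active coordinates equal $z=-y/(L+k)$. This holds at the start. The direction has $u(i)=-1/(L+k-1)$ for $i<k$. When the pivot moves to $s=\pm1$, the other active coordinates move to $-(y+s)/(L+k-1)$, which lies in $(-1,1)$ if $k\gs2$. So the description persists, and the pivot receives the sign $s$ with probability $(1+sz)/2$.

These are the probabilities for drawing without replacement from an urn with $L$ plus signs and $L$ minus signs. Therefore, with $y=\sum_ix(i)$,
\[
\nu_M(x)=\binom{L}{(L+y)/2}\Big/\binom{2L}{L},\qquad \mu_M(x)=W^{-1}2^{-L}e^{-y^2/(2L)}.
\]
Let $\rho(y)$ be the ratio of these two numbers. If $L$ is large, $0\ls w\ls\sqrt L$ and $w+1$ has the parity of $L$, then
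\[
\log\frac{\rho(w+1)}{\rho(w-1)}=\frac{2w}L-\log\frac{L+1+w}{L+1-w}\gs\frac{2w}{L(L+1)}-\frac{w^3}{(L+1)^3}\gs\frac{w}{L(L+1)}.
\]
Hence every value of $\log\rho$ on $[\frac23\sqrt L,\sqrt L]$ exceeds every value on $[0,\frac13\sqrt L]$ by at least $c/L$. So $\abs{\log\rho}\gs c/(2L)$ throughout one of these intervals. By the central limit theorem and $W\ls1$, each of them has $\mu_M$-probability at least $c$. Thus
\[
\sum_x\sqrt{\nu_M(x)\mu_M(x)}=1-\frac12\E_{\mu_M}\rbr{\sqrt\rho-1}^2\ls e^{-c/L^2}.
\]

For general $d$, take $L$ consecutive copies of $L^{-1/2}e_j$ for each $j\in[d]$. Then $S=I$ and $D=d/2$. A step of the walk moves only the block of its pivot, so both measures are $d$-fold products. The sum above is then some $A\ls e^{-cd/L^2}$. We conclude by the general inequalities $d_{TV}\gs1-A$ and $\KL\gs-2\log A$.
\end{dwd}

Since \eqref{eq:gibbs} is nonnegative for every $\nu$, any law with $\E_\nu\norm{Mx}_2^2\ls\E\norm{M\bar X}_2^2$ satisfies $\KL(\nu|U)\gs\KL(\nu_M|U)-Cr^4D$. This is the maximum entropy property announced after Theorem \ref{theo1}.

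\section{How to confine the walk}

The original walk gives no constant bound on $\norm{MX_t}_\infty$. We therefore place walls around each row. In the walk of Lovett and Meka \cite{LM} a row which reaches a wall becomes an exact constraint. Here we only multiply its weight by four and give it a window half as wide. Each such event costs a constant amount of entropy, and on average there are at most $D$ of them.

\begin{prop}\label{pro3}
If $r\ls1$, then every rounding set $\ccH$ for $\{y:\norm{My}_\infty\ls4\}$ satisfies
\[
U(\ccH)\gs e^{-CD}\det(I+S)^{-1/2}.
\]
\end{prop}
\begin{dwd}
Each row $j\in[d]$ has a level $k_j$ and a centre $o_j$, both initially zero. Its window is $[o_j-2^{1-k_j},o_j+2^{1-k_j}]$, and $\Lambda_t$ has diagonal entries $4^{k_j}$. Step $t$ goes as follows.
\begin{enumerate}
\item If $\alpha_t>1$, let $\delta_t=0$. Otherwise consider those $\delta$ for which $X_t+\delta u_t\in[-1,1]^n$ and every coordinate of $M(X_t+\delta u_t)$ is in its window. They form a compact interval with $0$ in its interior. Let $\delta_t$ be one of its endpoints, chosen with mean zero.
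\item Remove from the active set all $i$ with $\abs{X_{t+1}(i)}=1$. Remove also the pivot, whatever its value.
\item If $(MX_{t+1})(j)$ is an endpoint of the window of row $j$, make this point the new centre and raise $k_j$ by one.
\end{enumerate}
This is a walk of the type described in Section 3. Its output satisfies $\norm{MY}_\infty\ls\sum_{k\gs0}2^{1-k}=4$.
\smallskip

\noindent
\emph{The levels.} Let $V$ be the sum of the final levels. Fix a row $j$, and let $\zeta_k$ be the first time at which it has level $k$, or $\infty$ if there is none. Apply Lemma \ref{lem2} with $w=e_j$ and $\tau=\min(\zeta_{k+1},T+1)$. Since $K_t\preceq\Lambda_t$, we have $\ell\ls4^k-\tbr{K_0e_j,e_j}$. By \eqref{eq:dir}, the increment of the row in a step $\zeta_k\ls t<\tau$ is $4^{-k}\delta_th_t$. To reach the next level the row must move by $2^{1-k}$. So on $\{\zeta_k=t\}$, Chebyshev's inequality and \eqref{eq:qv} give
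\[
\P(\zeta_{k+1}<\infty|\ccF_t)\ls4^{k-1}\cdot16^{-k}\cdot2\rbr{4^k-\tbr{K_0e_j,e_j}}=\frac12\rbr{1-4^{-k}\tbr{K_0e_j,e_j}}.
\]
Hence $\P(\zeta_k<\infty)\ls2^{-k}(1-\tbr{K_0e_j,e_j})$ for $k\gs1$. Summing over $k$ and $j$, we get $\E V\ls D$.
\smallskip

\noindent
\emph{The biases.} Let $\Lambda=\Lambda_{T+1}$ and
\[
\tilde a_i=\tbr{(\Lambda^{-1}+S_{R_i})^{-1}v_i,v_i},\qquad \hat a_i=\min(1,\tilde a_i)\gs a_i.
\]
Telescoping the determinants as in Lemma \ref{lem1},
\[
\sum_i\log(1+\tilde a_i)=\log\det(\Lambda^{-1}+S)+\log\det\Lambda\ls\sum_i\log(1+a_i)+V\log4.
\]
The derivative of $\log(1+a)$ is at least $1/2$ on $[0,1]$, so $\sum_i(\hat a_i-a_i)\ls3V$ and $\sum_i(\hat a_i^2-a_i^2)\ls6V$. With Lemma \ref{lem1} and $a\ls\log(1+a)+a^2/2$ this gives
\[
\E\sum_i\hat a_i\ls\log\det(I+S)+4D,\qquad \E\sum_i\hat a_i^2\ls8D.
\]
Each pivot serves for one step only, so \eqref{eq:order} implies $\alpha_t\ls\tilde a_{p_t}$. It also implies $\ell_i\ls\tilde a_i$ and $K_{\tau_i-1}^{-1}\succeq v_iv_i^T$, and therefore $\ell_i\ls\hat a_i$. Note that $\E(\delta_t^2|\ccF_t)\ls\1_{\alpha_t\ls1}$. By \eqref{eq:dir}, \eqref{eq:second} and \eqref{eq:mom},
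\begin{equation}\label{eq:z}
\E\sum_iz_i^2\ls\E\sum_t\alpha_t\1_{\alpha_t\ls1}\ls\log\det(I+S)+4D,\qquad \E\sum_iz_i^4\ls CD.
\end{equation}
If $\abs{Y(i)}<1$, then $i$ was the pivot of a step in which either $\alpha_t>1$, or another coordinate reached $\pm1$, or a level was raised. Consequently
\begin{equation}\label{eq:frac}
\sum_i\P(\abs{Y(i)}<1)\ls\E\Big[\sum_i\hat a_i^2+\sum_iz_i^4+V\Big]\ls CD.
\end{equation}

\noindent
\emph{The count.} Choose $\chi=\chi(Y)\in\ccH$ which agrees with $Y$ wherever $\abs{Y(i)}=1$. Equivalently, $Y(i)\neq-\chi(i)$ for all $i$. Each coordinate of $\chi$ may depend on the whole of $Y$, so we need a substitute for the chain rule. For $s=\pm1$ put $\eta_i(s)=\P(Y(i)\neq-s|\ccG_i)$. For a fixed $x\in\{-1,1\}^n$, successive conditioning on $\ccG_1,\ldots,\ccG_n$ and \eqref{eq:bias} show that
\[
\E\prod_{i=1}^n\frac{\1_{Y(i)\neq-x(i)}}{\eta_i(x(i))}\ls1,
\]
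where $0/0=0$. We sum over $x\in\ccH$ and keep only the term $x=\chi$. This gives $\E\prod_i\eta_i(\chi(i))^{-1}\ls\abs\ccH$, and by Jensen's inequality
\begin{equation}\label{eq:count}
-\log U(\ccH)\ls\sum_i\E\log\rbr{2\eta_i(\chi(i))}.
\end{equation}
Fix $i$. Let $q_\pm=\P(Y(i)=\pm1|\ccG_i)$ and $q_0=1-q_+-q_-$, so that $\eta_i(\pm1)=q_\pm+q_0$. Then
\[
\E\rbr{\log(2\eta_i(\chi(i)))\,|\,\ccG_i}\ls\sum_\pm q_\pm\log(2q_\pm+2q_0)+q_0\log2\ls\sum_\pm q_\pm\log(2q_\pm)+3q_0.
\]
For $\abs y\ls1$ we have
\[
(1+y)\log(1+y)=y+\sum_{k\gs2}\frac{(-y)^k}{k(k-1)}\ls y+\frac{y^2}2-\frac{y^3}6+\frac{y^4}3,
\]
and the polynomial on the right is $4$-Lipschitz on $[-1,1]$. We use this at $y=2q_\pm-1$, which by \eqref{eq:bias} is within $2q_0$ of $\pm z_i$. The odd powers of $z_i$ cancel, and the conditional expectation above is at most
\[
\frac{z_i^2}2+\frac{z_i^4}3+11q_0.
\]
Now \eqref{eq:z}, \eqref{eq:frac} and \eqref{eq:count} give $-\log U(\ccH)\ls\frac12\log\det(I+S)+CD$.
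\end{dwd}

\section{Bound for the number of Koml\'os signings}

We use the rounding theorem of Lov\'asz, Spencer and Vesztergombi \cite{LSV}. It says that if every set of columns of a matrix $A$ has a signing of discrepancy at most $h$, then for every $y$ with entries in $[-1,1]$ there is a signing $x$ with $\norm{A(x-y)}_\infty\ls2h$.
\smallskip

\begin{dwd}[Proof of Theorem \ref{theo2}]
The upper bound is \eqref{eq:upper} with $s=20$. For the lower bound, let $y\in[-1,1]^n$ and $\norm{My}_\infty\ls4$. Apply the rounding theorem and Theorem \ref{theoK} to the columns with $\abs{y(i)}<1$. We get a signing $x$ which agrees with $y$ on the remaining coordinates and satisfies $\norm{Mx}_\infty\ls4+6\sqrt{2\pi}<20$. So Proposition \ref{pro3} applies to $\ccH=\{x:\norm{Mx}_\infty\ls20\}$.

For the last assertion, let $C_0$ be the constant in this lower bound, and apply the bound to $M/t$ with $t=e^{C_0}$. If $s$ is an eigenvalue of $S/t^2$, then by concavity of the logarithm
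\[
\frac12\log(1+s)+\frac{s}{1+s}\log t\ls\frac12\log(1+t^2s).
\]
Summing over the eigenvalues, we obtain $U\rbr{\norm{Mx}_\infty\ls20t}\gs\det(I+S)^{-1/2}$.
\end{dwd}

\section{Bound for rounding sets of a subspace}

We begin with the usual linear dependence argument, cf.\ \cite{BaG}.

\begin{lema}\label{lem3}
If $\ccK$ satisfies the hypothesis of Theorem \ref{theo4}, then $\{x:Mx\in\ccK\}$ is a rounding set for $\ker M$. If $r\ls1$, then the Euclidean ball of radius $\sqrt d$ satisfies this hypothesis.
\end{lema}
\begin{dwd}
Take a face of the cube that meets $\ker M$, and an extreme point $y$ of the intersection. The columns indexed by $B=\{i:\abs{y(i)}<1\}$ are linearly independent. Rounding these coordinates gives a vertex $x$ of the face with $Mx=M(x-y)\in\ccK$. For the second claim, take independent signs $x(i)$, $i\in B$, with means $y(i)$. Then $\E\norm{M_B(x-y)}_2^2\ls\abs B\ls d$.
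\end{dwd}

To pass from Proposition \ref{pro3} to the subspace, we set aside $O(d)$ columns which absorb the remaining error. We choose them by the classical maximal volume rule, see e.g.\ \cite{HM}.
\smallskip

\begin{dwd}[Proof of Theorem \ref{theo3}]
Let $m=\min(n,17d)$, and let $J$ maximize $\det S_J$ among sets of size $m$. With $\Delta=\max_{\abs B=d}\abs{\det M_B}$, the Cauchy-Binet formula gives $\Delta^2\ls\det S_J\ls2^m\Delta^2$. Replacing $M$ by $S_J^{-1/2}M$ changes neither $\ker M$ nor $\omega(M)$, so we may assume that $S_J=I$. Then
\begin{equation}\label{eq:omega}
2^{-m/2}(\det S)^{-1/2}\ls\omega(M)\ls(\det S)^{-1/2}\ls1.
\end{equation}
We have $\norm{v_j}_2\ls1$ for $j\in J$, and $\sum_{j\in J}\norm{v_j}_2^2=d$. If there is $i\notin J$, then $m=17d$, so some $j\in J$ has $\norm{v_j}_2^2\ls1/17$. By maximality,
\[
1\gs\det\rbr{I-v_jv_j^T+v_iv_i^T}=\rbr{1-\norm{v_j}_2^2}\rbr{1+\norm{v_i}_2^2}+\tbr{v_i,v_j}^2.
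\]
Hence $\norm{v_i}_2\ls1/4$ for all $i\notin J$.

In particular $r\ls1$, so by Lemma \ref{lem3} the set $\{x:\norm{Mx}_2\ls\sqrt d\}$ is a rounding set for $\ker M$. By \eqref{eq:upper} and \eqref{eq:omega}, its measure is at most $C^d\omega(M)$.

Now let $\ccH$ be any rounding set for $\ker M$. If $m=n$, then $U(\ccH)\gs2^{-17d}$, because $\ccH$ is not empty. Otherwise consider the $m\times(n-m)$ matrix
\[
M'=4M_J^TM_{J^c}.
\]
Its rank is at most $d$. Since $M_J^T$ is an isometry, its columns have norm at most $1$, and
\[
\det(I+M'M'^T)=\det(I+16S_{J^c})\ls16^d\det S.
\]
Let $y\in[-1,1]^{J^c}$ and $\norm{M'y}_\infty\ls4$. Extend $y$ to $J$ by the vector $-M'y/4$. The extension lies in the cube, and it lies in $\ker M$ because $M_JM_J^T=I$. Therefore the projection of $\ccH$ onto the coordinates in $J^c$ is a rounding set for $\{y:\norm{M'y}_\infty\ls4\}$. Proposition \ref{pro3} and \eqref{eq:omega} give
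\[
U(\ccH)\gs2^{-m}e^{-Cd}4^{-d}(\det S)^{-1/2}\gs c^d\omega(M).
\]
\end{dwd}

\begin{dwd}[Proof of Theorem \ref{theo4}]
Let $k$ be the rank of $M$. The case $k=0$ is trivial. Otherwise choose $k$ independent rows of $M$. They form a matrix with the same kernel, and by the Cauchy-Binet formula its parameter $\omega$ is at least $\binom nk^{-1/2}$. Lemma \ref{lem3} and Theorem \ref{theo3}, in which we may take $c\ls1$, give
\[
U(Mx\in\ccK)\gs c^k\rbr{\frac k{en}}^{k/2}\gs c^d\rbr{\frac d{en}}^{d/2},
\]
since $(k/en)^k$ decreases on $0<k\ls n$. The bound for the Euclidean ball follows from the second part of Lemma \ref{lem3}.

Finally, let the columns of $M$ be standard basis vectors, each occurring at least $\lfloor n/d\rfloor$ times. Then $\det(I+S)\gs(n/d)^d$, and \eqref{eq:upper} shows that $U\rbr{\norm{Mx}_2\ls\sqrt d}\ls(Cd/n)^{d/2}$.
\end{dwd}

\end{document}
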